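# Combining Equally Good Bandit Strategies: A Sharp Lock-In Threshold and an Inverse-Variance Law

Claude

*Autonomous unpublished manuscript*

The algorithm $\epsilon_t$-comb of Chang and Choe applies $\epsilon_t$-greedy switching to a finite set of bandit strategies. We determine which strategy it follows when several share the best limiting reward, as any two asymptotically optimal strategies do. For nonincreasing schedules with $\epsilon_t\to0$ and $\sum\epsilon_t=\infty$, the answer is decided by the series $\sum\sqrt{\epsilon_t}/t$. If it converges, the algorithm locks in on one random strategy. If it diverges, every tied strategy dominates infinitely often, and the selection probabilities converge to weights proportional to the inverse reward variances. We also find the logarithmic regret constant of the combination. The results include the ordinary $\epsilon_t$-greedy strategy with tied arms.

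## 1. Introduction

In a stochastic multiarmed bandit problem, a player repeatedly plays one of finitely many arms and receives a reward drawn from that arm's unknown distribution. The relative performance of the known strategies varies with the instance, so it is tempting to run several of them under a master rule.

Specifically, let $A=\{1,\dots,K\}$ be the set of arms. Rewards are independent and lie in $[0,1]$. Arm $a$ has mean $\mu_a$, and $\mu^*=\max_a\mu_a$. A strategy $\phi$ maps the history $h_{n-1}$ of its first $n-1$ plays to a distribution $\phi_n(h_{n-1})$ over $A$. Its *regret* after $n$ plays is the random sum of $\mu^*-\mu_a$ over the arms played. It is *asymptotically optimal* if the probability that its $n$th play is suboptimal tends to zero.

Chang and Choe [1] combine a finite set $\Phi$ of strategies by treating them as the arms of the $\epsilon_t$-greedy strategy [2]. Their convergence theorem says that the selection concentrates on the *set* of strategies with the best limiting mean reward. A tie between arms is exceptional, but a tie between good strategies is the normal case, because every asymptotically optimal strategy has limiting mean $\mu^*$. The last experiment in [1] is meant to combine two such strategies, and there the theorem gives no information.

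This paper asks what happens inside the tied set. At a typical late time, one strategy has received almost all selections. Whether that strategy keeps changing depends on the schedule, with a threshold near $\epsilon_t=(\ln t)^{-2}$. With less exploration, chance decides the outcome for good. With more, the early history is forgotten, and strategy $i$ is selected with limiting probability proportional to $\sigma_i^{-2}$, where $\sigma_i^2$ is its limiting reward variance.

## 2. Related Work

The closest work concerns risk aversion in learning. Denrell and March [3] described the "hot stove" effect: an underestimated alternative is rarely resampled, which penalizes variable alternatives. Haupt and Narayanan [4] proved a version for $\epsilon_t$-greedy, in which a riskless arm tied with risky ones is chosen with probability tending to one. We treat any number of risky alternatives. All of them then keep positive probability, and the schedule matters. The riskless conclusion corresponds formally to letting one variance tend to zero in our formula.

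Kalvit and Zeevi [5] showed that UCB shares its plays evenly between tied arms, whereas Thompson sampling can have a random limiting share. Instability of the allocation is studied further in [6, 7]. Cowan and Katehakis [8] reported numerical evidence of a transition between even sharing and fixation for an inflated-mean index. We know of no earlier lock-in criterion for $\epsilon_t$-greedy, and no formula for its limiting selection probabilities among risky tied arms.

Other master algorithms are analyzed in [9–11]. The logarithmic regret bounds in [10, 11] rest on a gap between the best base algorithm and the others, and that gap is zero here.

Finally, two classical ideas lie behind the proof. We describe greedy play through minima of index sequences, as in Weber's proof of the Gittins index theorem [12]. Our series has the form of the test of Chung and Erdős [13] for how little time a random walk can spend on one side of zero.

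## 3. Algorithm and Convergence

Identify $\Phi=\{\phi^1,\dots,\phi^m\}$ with $\{1,\dots,m\}$. Let $S_t$ be the strategy selected at time $t$, and let $T_i(t)$ count the selections of $i$ up to time $t$. Let $\bar X_i(n)$ be the average of the first $n$ rewards of $i$, with $\bar X_i(0)=0$.

**The $\epsilon_t$-comb($\Phi$) Algorithm [1]**

(1) *Initialization*: fix a schedule $\epsilon_t\in(0,1]$.

(2) *Loop*: for $t=1,2,\dots$,

- (2.1) toss an independent coin that shows each $i\in\Phi$ with probability $\epsilon_t/m$, and $0$ otherwise;
- (2.2) if it shows $i$, set $S_t=i$ (an *exploration* of $i$); otherwise let $S_t$ maximize $\bar X_i(T_i(t-1))$, breaking ties by any rule based on the past (a *greedy* selection);
- (2.3) let $S_t$ make its next play, using only its own history.

Let $G_i(t)$ count the explorations of $i$ up to time $t$, and put
$$g(t)=\mathbb EG_i(t)=\frac1m\sum_{s\le t}\epsilon_s,\qquad \delta(t)=\frac{g(t)}t .$$

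We assume that there are $\alpha_0<1/2$ and distributions $d^i$ over $A$ such that each strategy, run alone, satisfies
$$\sum_{k\le n}\mathbb E\,\|\phi^i_k(h_{k-1})-d^i\|_{TV}=O(n^{\alpha_0}).\tag{1}$$
This covers stationary strategies, and hence single arms. When the optimal arm is unique, it covers every strategy with expected regret $O(n^{\alpha_0})$.

Condition (1) concerns conditional distributions, whereas [1] uses unconditional ones. Some such strengthening is needed even for [1, Theorem 1]. A strategy that draws one arm uniformly and keeps it forever has constant unconditional distributions but a random limiting average.

Let $v_i$ and $\sigma_i^2$ be the mean and variance of the reward of an arm drawn from $d^i$. Put $v^*=\max_iv_i$, and call the members of $\Phi^*=\{i:v_i=v^*\}$ *tied*.

**Theorem 1.** *Suppose that (1) holds, that $|\Phi^*|\ge2$, and that $\sigma_i>0$ for $i\in\Phi^*$. Let $\epsilon_t$ be nonincreasing, with $\epsilon_t\to0$ and $\sum\epsilon_t=\infty$. Then the limits $p_i=\lim_t\Pr\{S_t=i\}$, $i\in\Phi^*$, exist, are positive, and sum to one. Moreover:*

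*(i) $\max_iT_i(t)/t\to1$ in probability. Given that $j\in\Phi^*$ is not the most selected strategy, $g(t)/T_j(t)$ converges in distribution to the arcsine law on $[0,1]$.*

*(ii) If $\sum\sqrt{\epsilon_t}/t<\infty$, then almost surely $T_i(t)/t\to1$ for some $i\in\Phi^*$. For a given $i$, this has probability $p_i$.*

*(iii) If $\sum\sqrt{\epsilon_t}/t=\infty$, then almost surely $\limsup T_i(t)/t=1$ and $\liminf T_i(t)/t=0$ for every $i\in\Phi^*$, and*
$$p_i=\frac{\sigma_i^{-2}}{\sum_{j\in\Phi^*}\sigma_j^{-2}}.\tag{2}$$

The proof follows the strategy that would win if exploration stopped. We show that this role passes from $i$ to $j$ at a rate proportional to $(\sigma_i/\sigma_j)\sqrt{\delta(t)}$ per unit of $\ln t$. The weights (2) are in detailed balance with these rates.

### 3.1. Preliminaries

Throughout, $B$ is a standard Brownian motion and $\xi$ is a standard normal variable. The positive constants $C,c$ may change from line to line. Note that $\delta$ is nonincreasing and tends to zero.

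Generate the coins and $m$ independent infinite solo runs in advance. By maximal coupling, attach to each play of run $i$ a shadow arm whose conditional law is $d^i$, with the same reward whenever the two arms agree. The centered shadow rewards form a random walk $W_i$ with variance $\sigma_i^2$. The number $\rho_i(n)$ of disagreements in the first $n$ plays has mean $O(n^{\alpha_0})$.

Fix a positive $\alpha\in(\alpha_0,1/2)$, and $\eta>0$ with $(1+3\eta)\alpha\le1/2-\eta$. Markov's inequality at the points $2^ks$ gives
$$\Pr\{\rho_i(n)>\max(n,s)^\alpha\text{ for some }n\}=O(s^{-c}).\tag{3}$$

Put $M_i(n)=\bar X_i(n)-v^*$ and $Z_i(n)=nM_i(n)$. By (3), $M_i(n)\to v_i-v^*$ almost surely. For tied $i$, the increments of $Z_i$ and $W_i$ over any subinterval of $[0,n]$ differ by at most $\rho_i(n)$, so Donsker's theorem applies to $Z_i$. Doob's inequality for reversed martingales gives
$$\mathbb E\sup_{k\ge n}(W_i(k)/k)^2\le4/n.\tag{4}$$

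Every strategy is explored infinitely often, so untied strategies are selected greedily only finitely often. Also $G_i(t)\sim g(t)=o(t)$ almost surely. Hence the event
$$\Gamma_s=\Big\{\max_{i\in\Phi^*}T_i(s)\ge s/(2m)\Big\}$$
almost surely holds for all large $s$.

Let $\mathcal F_s$ be the history up to time $s$, including coins and shadows. Let $\mathcal G_j(s)$ be generated by $\mathcal F_s$, all the coins, and all the runs other than $j$. Given those coins and runs, $T_j(s)$ is a stopping time of run $j$. The increments of $W_j$ after $T_j(s)$ are therefore independent of $\mathcal G_j(s)$.

### 3.2. Time Spent Below a Line

Let $W$ be a centered random walk with steps in $[-1,1]$ and variance $\sigma^2>0$. For $y>0$, let $U_N(x,y)$ count the integers $0\le k\le N$ with $x+W(k)+yk<0$. For $D,u\ge0$, put
$$\psi(D,u)=\mathbb E|D+B(u)|-D .$$
This function is Lipschitz in $D$, vanishes at $u=0$, and satisfies $|\psi(D,u)-\psi(D,u')|\le|u-u'|^{1/2}$.

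**Lemma 2.** *(a) For $x\in\mathbb R$, $h\ge0$, and $1\le N\le\infty$,*
$$\Pr\{U_N(x,y)\le h\}\le C(y+N^{-1/2})(x^++\sqrt h+1).$$

*(b) Given $L,\kappa>0$, there is $b>0$ with the following property. Let $x=-\sigma\sqrt g\,D$ and $h=ug$, where $D,u\in[0,L]$. Let $\mathcal W(x,y,h)$ be the event that $x+W(k)\le0$ for at most $h$ integers $0\le k<bg$, and that $x+W(k)+yk\ge0$ for all $k\ge bg$. If $g$ is large enough and $y\sqrt g$ is small enough, then*
$$\Pr\{U_\infty(x,y)\le h\}\le\frac{2y\sqrt g}\sigma\big(\psi(D,u)+\kappa\big),\qquad \Pr\mathcal W(x,y,h)\ge\frac{2y\sqrt g}\sigma\big(\psi(D,u)-\kappa\big).$$

*Proof.* (a) We may assume that $y$ is small, $h$ is an integer, and $y\sqrt h\le1$. Let $\gamma>0$ solve $\mathbb Ee^{-\gamma(W(1)+y)}=1$. Then $\gamma\sim2y/\sigma^2$ as $y\to0$. Optional stopping gives, for $z\ge0$,
$$1-e^{-\gamma z}\le\Pr\{U_\infty(z,y)=0\}\le\gamma(z+1).\tag{5}$$

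By Sparre Andersen's theorem [14, Section XII.8], the number of negative terms of the walk $V_k=W(k)+yk$ has the same law as the time of its first overall minimum. Applying (5) at time $h$,
$$\Pr\{U_\infty(0,y)\le h\}\le\gamma\,\mathbb E\big[V_h-\min_{k\le h}V_k+1\big]\le Cy(\sqrt h+1).$$
Stopping at the first negative value now yields
$$\Pr\{U_\infty(x,y)\le h\}\le\gamma x^++Cy(\sqrt h+1).\tag{6}$$

For finite $N$, the event that $W(k)\ge-4k/\sqrt N$ for all $k>N$ has probability at least $3/4$, by (4). This event and $\{U_N(x,y)\le h\}$ are both increasing in the independent steps, so they are positively correlated (Harris's inequality). Together they imply $U_\infty(x^+,y+4/\sqrt N)\le h$, and (a) follows.

(b) Let $X=B-D$. Let $a(r)$ be the time that $X$ spends below zero up to $r$, and let $\theta_u=\inf\{r:a(r)>u\}$. The process $u\mapsto-X(\theta_u)$ is a reflected Brownian motion started at $D$ [15, Section 6.3]. Optional stopping at $b\wedge\theta_u$ gives
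$$\psi_b(D,u):=\mathbb E[X(b)^+;\,a(b)\le u]=\mathbb E[X(b\wedge\theta_u)^-]-D .$$
The variable $X(b\wedge\theta_u)^-$ is at most the maximum of the reflected motion on $[0,L]$. Also $\Pr\{a(b)\le L\}\to0$ as $b\to\infty$, uniformly in $D\ge0$. Thus $\psi_b\to\psi$ uniformly on $[0,L]^2$.

By compactness, it suffices to consider sequences with $g\to\infty$, $y\sqrt g\to0$, and $(D,u)$ convergent. Apply the Markov property at $\lceil bg\rceil$, using Donsker's theorem before that time and (6) after it. The rescaled endpoint is bounded in mean square, so
$$\limsup\frac{\Pr\{U_\infty(x,y)\le h\}}{y\sqrt g}\le\frac2\sigma\psi_b(D,u)+C\sqrt L\,\Pr\{a(b)\le L\}.$$
Using instead the lower bound in (5) and Fatou's lemma,
$$\liminf\frac{\Pr\mathcal W(x,y,h)}{y\sqrt g}\ge\frac2\sigma\psi_b(D,u')\qquad\text{for all }0\le u'<u .$$
When $u=0$, the required lower bound is trivial. Taking $b$ large finishes the proof. $\square$

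### 3.3. The Leader

For tied $i$, define
$$y_i(n)=\sup_{k\ge n}\,(-M_i(k)),\qquad y(t)=\min_{i\in\Phi^*}y_i(T_i(t)).$$
The supremum is positive by the law of the iterated logarithm, and it is attained because $M_i\to0$. The *leader* $\ell(t)$ is the smallest index attaining the minimum. It depends on future rewards and is only a device of the proof. Donsker's theorem, (4), and time inversion show that, for $\lambda>0$,
$$\frac{\sqrt t\,y_i(\lambda t)}{\sigma_i}\Rightarrow Y_\lambda:=\sup_{r\ge\lambda}\frac{-B(r)}r\overset d=\frac{|\xi|}{\sqrt\lambda}.\tag{7}$$

Call $n$ an *$s$-barrier* of a strategy $j$ if $M_j(n)<-y(s)$. From time $s$ on, the centered average of $\ell(s)$ is at least $-y(s)$. Therefore, after time $s$, the count of $j$ can pass an $s$-barrier only through an exploration.

For tied $j$, let $y^j(s)=\min_{i\in\Phi^*\setminus\{j\}}y_i(T_i(s))$, which is $\mathcal G_j(s)$-measurable. Let $\nu_j(s)$ be the first $n\ge T_j(s)$ with $M_j(n)\le-y^j(s)$. This is finite exactly when $j$ is not the sole minimizer defining $y(s)$, and then $y^j(s)=y(s)$.

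Fix $\omega\in(0,1]$, equal to $1$ unless stated otherwise. Let $F_j(s,t)$ be the event that $\nu_j(s)<\infty$ and that $[\nu_j(s),\nu_j(s)+\omega s]$ contains at most $G_j(t)-G_j(s)$ of the $s$-barriers of $j$. If $j\ne\ell(s)$ and $F_j(s,t)$ fails, then one of these barriers is still unpassed at time $t$. In that case
$$\ell(r)\ne j\ \text{ for all }r\in[s,t],\qquad T_j(t)\le\nu_j(t)\le\nu_j(s)+\omega s.\tag{8}$$

**Lemma 3.** *For $s<t$, $j\in\Phi^*$, and $E\in\mathcal G_j(s)$,*
$$\Pr\big(F_j(s,t)\cap\Gamma_s\cap E\big)\le C\sqrt{\frac{g(t)-g(s)}s}\;\Pr\big(E\cap\{\nu_j(s)<\infty\}\big)^{1/2}+Cs^{-c}.$$
*The constants do not depend on the schedule. The bound remains valid after conditioning on any of the first $s$ coins.*

*Proof.* We may assume that $s$ is large. Let $\Omega_s$ be the event that every tied $i$ satisfies:

- $\rho_i(n)\le\max(n,s)^\alpha$ for all $n$;
- $|M_i(n)|<s^{-1/2-\eta}$ for all $n\ge s^{1+3\eta}$;
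- $y_i(s)\ge s^{-1/2-\eta}$.

The first two conditions fail with probability $O(s^{-c})$, by (3) and (4). If the first holds and the third fails, then $W_i$ satisfies $U_\infty(0,2s^{-1/2-\eta})\le s$. By Lemma 2(a), this has probability $O(s^{-\eta})$. Hence $\Pr(\Omega_s^c)=O(s^{-c})$. On $\Gamma_s\cap\Omega_s$,
$$y(s)\le\hat y_s:=s^{-1/2}+\max_{i\in\Phi^*}\sup_{n\ge s/(2m)}\frac{|W_i(n)|}n,\qquad\text{and}\quad\mathbb E\hat y_s^2\le\frac Cs.\tag{9}$$

Write $\nu=\nu_j(s)$, $y=y^j(s)$, and $h=G_j(t)-G_j(s)$. On $\Omega_s\cap\{\nu<\infty\}$ we have $y\ge s^{-1/2-\eta}$, and so $\nu<s^{1+3\eta}$. Consequently, for $0\le k\le\omega s$,
$$Z_j(\nu+k)+(\nu+k)y\le2s^{1/2-\eta}+W_j(\nu+k)-W_j(\nu)+yk .$$
On $F_j(s,t)\cap\Omega_s$, the walk after $\nu$ therefore satisfies $U_{\omega s}(2s^{1/2-\eta},y)\le h$. By the strong Markov property and Lemma 2(a), the conditional probability of this on $\{\nu<\infty\}$ is at most
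$$\min\big\{1,\ C(y(s)+s^{-1/2})(s^{1/2-\eta}+\sqrt h)\big\}.$$
Integrate over $\Gamma_s\cap E\cap\{\nu<\infty\}$, using the bound $1$ off $\Omega_s$ and (9) on it. Since $h$ is independent of $\hat y_s$ and has mean $g(t)-g(s)$, the Cauchy–Schwarz inequality gives the claim. $\square$

### 3.4. The State at a Late Time

We first compare the explorations of a strategy with the time its average spends below zero. Fix $s<t$, distinct $i,j\in\Phi^*$, and $R\ge1$. Put $\bar y=\sup_{n\ge T_i(s)}|M_i(n)|$. Let $Q$ count the steps in $(s,t]$ that are not greedy selections of $i$. Let $J_R(t)$ count the explorations of $j$ up to time $t$ that are followed by another within $R$ steps. With $n$ ranging over $[T_j(s),T_j(t))$,
$$\#\{n:M_j(n)<-\bar y\}\ \le\ G_j(t)-G_j(s)\ \le\ \#\{n:M_j(n)\le\bar y\}+\frac QR+J_R(t)+1.\tag{10}$$

The first inequality holds because only explorations pass such $n$. For the second, take consecutive explorations $r'<r$ of $j$ in $(s,t]$. The ranges $[T_j(r'),T_j(r))$ are disjoint. If $M_j>\bar y$ throughout such a range, then every step in $(r',r]$ is counted by $Q$. At most $Q/R$ such pairs have $r-r'>R$, which proves (10).

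For fixed $R$, we have $\mathbb EJ_R(t)\le R\sum_{r\le t}\epsilon_r^2=o(g(t))$. From now on, let $R=R(t)\to\infty$ so slowly that $\mathbb EJ_R(t)=o(g(t))$ still holds.

Put $D_j(t)=-Z_j(T_j(t))/(\sigma_j\sqrt{g(t)})$. Let $B'$ be a Brownian motion independent of $B$, and let $\theta$ be the time at which it has spent one unit of time below zero. Then $-B'(\theta)\overset d=|\xi|$ by the time change used in Lemma 2. By scaling and Lévy's arcsine law, $1/\theta$ is arcsine distributed.

**Lemma 4.** *(a) $t-T_{\ell(t)}(t)=O_P(g(t))$.*

*(b) Let $i\ne j$ be tied, $\lambda>1$, $E\in\mathcal F_\infty$, and $f$ bounded and continuous. Then*
$$\mathbb E\Big[f\Big(\frac{T_j(t)}{g(t)},D_j(t),\frac{\sqrt t\,y(t)}{\sigma_i},\frac{\sqrt t\,y_i(\lambda t)}{\sigma_i}\Big);E,\ \ell(t)=i\Big]=\Pr\{E,\ \ell(t)=i\}\;\mathbb Ef\big(\theta,-B'(\theta),Y_1,Y_\lambda\big)+o(1).$$

*(c) With probability tending to one, $M_j(T_j(t))<-y(t)$ for every $j\ne\ell(t)$. In particular, $\Pr\{S_{t+1}=\ell(t)\}\to1$.*

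*Proof.* Write $g=g(t)$.

(a) Take $s=\lceil Lg\rceil$ with $L$ fixed. By Lemma 3 and (8), outside an event of probability $C/\sqrt L+o(1)$, we have $\ell(t)=\ell(s)$ and $T_j(t)\le\nu_j(s)+s$ for the other tied $j$. By (7), $\sqrt s\,y(s)\ge\sqrt s\min_iy_i(s)$ is bounded away from zero in probability. By (3) and (4), these $j$ then have $\nu_j(s)=O_P(s)$. Untied strategies satisfy $T_j(t)\le G_j(t)+O(1)$ almost surely. As $L$ is arbitrary, (a) follows.

(b) For each fixed $L$, we have $g(\lceil Lg\rceil)/g\to0$. We can therefore choose $s=s(t)$ with $s/g\to\infty$ and $g(s)/g\to0$. Because $\delta$ is nonincreasing, $s=o(t)$.

By Lemma 3 and part (a), $\{\ell(t)=i\}$ differs by probability $o(1)$ from the $\mathcal F_s$-event $\{T_i(s)>s/2\}$. On that event $T_j(s)=o_P(g)$ and $T_j(t)=O_P(g)$, and the quantities in (10) satisfy
$$\bar y=O_P(s^{-1/2})=o_P(g^{-1/2}),\qquad Q=O_P(g),\qquad G_j(t)-G_j(s)=g+o_P(g).$$

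The rescaled path $r\mapsto Z_j(\lfloor gr\rfloor)/(\sigma_j\sqrt g)$ converges to a Brownian motion $B'$, whose zero set has measure zero. So (10) shows that the time this path spends below zero before $T_j(t)/g$ tends to one in probability. The occupation time of $B'$ is strictly increasing near $\theta$, since $B'(\theta)<0$. This identifies the first two coordinates. The last two follow from (7) and $T_i(t)/t\to1$.

For the independence, delete the first $T_j(s)=o_P(g)$ steps of $W_j$ and the first $T_i(s)=o(t)$ steps of $W_i$. This changes the paths, rescaled by $g$ and $t$ respectively, by $o_P(1)$ on compact intervals. The remaining walks are independent of each other and of $\mathcal F_s$. Finally, $E$ differs by probability $o(1)$ from an event in $\mathcal F_s$.

(c) For tied $j\ne\ell(t)$, part (b) shows that $-M_j(T_j(t))$ is positive and of exact order $g^{-1/2}$ in probability, while $y(t)=O_P(t^{-1/2})$. For untied $j$, it tends to a positive constant. $\square$

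### 3.5. The Rate of Leader Changes

**Lemma 5.** *Fix $\lambda\in(1,2]$ and tied $i\ne j$. Let $t\to\infty$ along any sequence, and put $t'=\lfloor\lambda t\rfloor$. Let $E_t\in\mathcal F_t$ satisfy $E_t\subset\Gamma_t$ and $\Pr(E_t\triangle E)\to0$ for some $E\in\mathcal F_\infty$. Put*
$$w=\frac4\pi\,\frac{\sigma_i}{\sigma_j}\,\frac{\sqrt{g(t')}-\sqrt{g(t)}}{\sqrt t}\,\Pr\{E_t,\ \ell(t)=i\}.$$
*Then, up to additive errors $o(\sqrt{\delta(t)})+O(t^{-c})$,*
$$\lambda^{-1/2}w\ \le\ \Pr\{E_t,\ \ell(t)=i,\ \ell(t')=j\}\ \le\ w .$$

*Proof.* Write $g=g(t)$, $\delta=\delta(t)$, and $u=g(t')/g-1\in[0,1]$. By (8), the transition from $i$ to $j$ implies $F_j(t,t')$. If $\delta\le t^{-\eta}$, Lemma 3 makes all the terms $O(t^{-c})$. We therefore assume $\delta>t^{-\eta}$, so that $t^\alpha=o(\sqrt g)$. Fix $\kappa\in(0,1)$.

*Step 1: restriction to typical states.* Put
$$n_0=T_j(t),\quad D=D_j(t),\quad h=G_j(t')-G_j(t),$$
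$$y=y_i(T_i(t)),\quad y_-=y_i(\lambda t),\quad\bar y=\sup_{n\ge T_i(t)}|M_i(n)|.$$
For a large constant $L$, let $H_i\in\mathcal G_j(t)$ be the event that the following conditions hold. The $o(\cdot)$ terms stand for deterministic bounds that decay slowly enough.

- (H1) $i$ is the smallest minimizer defining $y^j(t)$, and $M_j(n_0)<-y$.
- (H2) $D$, $\sqrt t\,y$, $\sqrt t\,y_-$, and $\sqrt t\,\bar y$ lie in $[1/L,L]$, and $n_0\le Lg$.
- (H3) $h=(u+o(1))g$, $G_i(t')\le Lg$, and $J_R(t')=o(g)$.
- (H4) Each strategy $k\notin\{i,j\}$ has $M_k(n)<-y$ for more than $G_k(t')$ indices $n\in[T_k(t),T_k(t)+Lg]$.

Condition (H1) implies $\ell(t)=i$. Conversely, if $L$ is large, then $\Pr(\{\ell(t)=i\}\setminus H_i)\le\kappa$ for large $t$. For (H1) and (H2), this follows from Lemma 4, (3), and (4). Condition (H3) involves only the coins. For (H4), an untied $k$ has barriers at all the stated indices with probability tending to one. A tied $k$ starts below zero by Lemma 4(c). By Donsker's theorem, its number of barriers is then asymptotically at least $Lg$ times an arcsine variable, whereas $G_k(t')\le3g$ with probability tending to one.

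Define $H_k$ in the same way for each tied $k\ne j$. By Lemma 4(c), the part of $\{\nu_j(t)<\infty\}$ outside $\bigcup_kH_k$ has probability at most $m\kappa+o(1)$. Apply Lemma 3 to the complement of this union. It shows that transitions from $i$ to $j$ on $E_t\setminus H_i$ have probability $O(\sqrt{\kappa\delta})+O(t^{-c})$.

We may also restrict to $\Omega_t$, at a cost of $O(t^{-c})$. Let $W'(k)=W_j(n_0+k)-W_j(n_0)$, a walk independent of $\mathcal G_j(t)$. On $\Omega_t$,
$$|Z_j(n_0+k)-Z_j(n_0)-W'(k)|\le t^\alpha+kt^{\alpha-1}\qquad(k\ge0).\tag{11}$$
On $H_i$ we have $t^{\alpha-1}=o(y_-)$ and $\bar y\sqrt g\to0$. Take $b$ from Lemma 2(b), applied with $L+1$ and $\kappa$.

*Step 2: upper bound.* If $\ell(t')=j$, then $j$ has passed all its $t$-barriers from $n_0$ on, so there are at most $h$ of them. By (11), $W'$ then satisfies $U_\infty(x_+,y+t^{\alpha-1})\le h$, where
$$x_+=Z_j(n_0)+yn_0+t^\alpha=-\sigma_j\sqrt g\,(D+o(1)).$$
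By Lemma 2(b), on $H_i$ the conditional probability of this event is at most
$$\frac{2y\sqrt g}{\sigma_j}\big(\psi(D,u)+2\kappa\big).\tag{12}$$

*Step 3: lower bound.* Suppose that $u\ge\kappa$, and put
$$x_-=Z_j(n_0)-2t^\alpha-(n_0+bg)\bar y=-\sigma_j\sqrt g\,(D+o(1)).$$
Suppose that $\mathcal W(x_-,\,y_--t^{\alpha-1},\,(u-\kappa)g)$ occurs for $W'$. By (11), at most $(u-\kappa)g$ indices $n\in[n_0,n_0+bg)$ have $M_j(n)\le\bar y$. Moreover, $M_j(n)>-y_-$ for all $n\ge n_0+bg$.

We claim that $T_j(t')\ge n_0+bg$. Otherwise, (H3) and (H4) show that at most $(b+mL)g$ steps in $(t,t']$ are not greedy selections of $i$. Then (10) gives $h\le(u-\kappa)g+o(g)$, contrary to (H3).

It follows that $y_j(T_j(t'))<y_-\le y_i(T_i(t'))$. By (H4), every other tied $k$ still has an unpassed barrier, so $y_k(T_k(t'))>y\ge y_-$. Thus $\ell(t')=j$. By Lemma 2(b), on $H_i$ the event $\mathcal W$ has conditional probability at least
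$$\frac{2y_-\sqrt g}{\sigma_j}\big(\psi(D,u)-3\sqrt\kappa\big).\tag{13}$$
If $u<\kappa$, then (13) is negative and is trivially a lower bound.

*Step 4: averaging.* Integrate (12) and (13) over $H_i\cap E_t$. By (9), $\sqrt t\,y$ and $\sqrt t\,y_-$ are bounded in mean square on $\{\ell(t)=i\}\cap\Gamma_t\cap\Omega_t$, uniformly in $L$. So Lemma 4(b) applies, with total error $O(\sqrt{\kappa\delta})+o(\sqrt\delta)$. The required expectations are
$$\mathbb EY_1=\sqrt{2/\pi},\qquad\mathbb EY_\lambda=\lambda^{-1/2}\sqrt{2/\pi},\qquad\mathbb E\psi(|\xi|,u)=\sqrt{2/\pi}\,\big(\sqrt{1+u}-1\big).$$
They give $w$ from (12) and $\lambda^{-1/2}w$ from (13). Let $\kappa\to0$. $\square$

### 3.6. Proof of Theorem 1

By monotonicity,
$$\epsilon_{2^k}\le m\,\delta(2^k)\le\sum_{l\le k}2^{l-k}\epsilon_{2^l}.$$
Taking square roots and summing shows that $\sum_t\sqrt{\epsilon_t}/t$ converges if and only if $\sum_k\sqrt{\delta(2^k)}$ does. Since $\delta$ is monotone, any geometric grid can replace $2^k$.

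*The convergent case.* Apply Lemma 3 and the Borel–Cantelli lemma. Almost surely, for each rational $\omega\in(0,1]$, only finitely many of the events $F_j(2^k,2^{k+1})$ occur. By (8), $\ell(t)$ is eventually a constant $\ell(\infty)$, and each other tied $j$ satisfies
$$T_j(2^k)\le\nu_j(2^k)\le O(1)+\omega2^k .$$
Letting $\omega\to0$ gives $T_{\ell(\infty)}(t)/t\to1$. By Lemma 4(c), $p_i$ exists and equals $\Pr\{\ell(\infty)=i\}$.

To see that $p_i>0$, let $s$ be a multiple of $m$. Condition on the first $s$ coins exploring the strategies cyclically, an event of positive probability. As $s\to\infty$, with conditional probability tending to one, no untied strategy is selected greedily after time $s$, and every interval $(s,r]$ contains at most $r/(2m)$ explorations. Then $\Gamma_r$ holds for all $r\ge s$.

By Lemma 3 on the grid $2^ks$, the conditional probability of any leader change after $s$ therefore tends to zero. By (7), the conditional probability of $\ell(s)=i$ tends to the probability that $\sigma_i|\xi_i|$ is the smallest of the independent variables $\sigma_j|\xi_j|$, $j\in\Phi^*$. This is positive, which proves (ii).

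*The divergent case.* Let $p^*$ be the vector in (2). Let $\Lambda$ be the generator on $\Phi^*$ with off-diagonal entries $\Lambda_{ij}=\sigma_i/\sigma_j$. The product $p_i^*\Lambda_{ij}$ is symmetric in $i$ and $j$, so $p^*\Lambda=0$.

Fix $s$, an event $E\in\mathcal F_s$, a number $\lambda\in(1,2]$, and a large $t_0\ge s$. Define
$$t_{k+1}=\lfloor\lambda t_k\rfloor,\qquad E_k=E\cap\bigcap_{l\le k}\Gamma_{t_l},\qquad q_i(k)=\Pr\{E_k,\ \ell(t_k)=i\},$$
and put $a_k=(4/\pi)(\sqrt\lambda-1)\sqrt{\delta(t_k)}$. Then $a_k\to0$ and $\sum a_k=\infty$. Also
$$\Big|\frac4\pi\,\frac{\sqrt{g(t_{k+1})}-\sqrt{g(t_k)}}{\sqrt{t_k}}-a_k\Big|\le C\Big(\sqrt{\delta(t_k)}-\sqrt{\delta(t_{k+1})}+\frac1{t_k}\Big),$$
which is summable. The events $E_k$ decrease, so $\Pr(E_k\setminus E_{k+1})$ is summable too. Lemma 5 therefore gives
$$\|q(k+1)-q(k)(I+a_k\Lambda)\|_1\le\big(C(\lambda-1)+o(1)\big)a_k+e_k,$$
where $\sum e_k<\infty$ and $C$ depends only on $m$ and the variances.

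For large $k$, the matrix $I+a_k\Lambda$ is stochastic with all entries at least $ca_k$. It therefore contracts the $\ell^1$ distance between vectors of equal mass by a factor $1-ca_k$. Thus $\Delta_k=\|q(k)-\Pr(E_k)p^*\|_1$ satisfies
$$\Delta_{k+1}\le(1-ca_k)\Delta_k+\big(C(\lambda-1)+o(1)\big)a_k+e'_k,\qquad\sum e_k'<\infty .$$
Hence $\limsup\Delta_k\le C(\lambda-1)$, with $C$ independent of $\lambda$ and $t_0$.

By Lemma 3, the probability of a leader change in $[t_k,t_{k+1}]$ tends to zero. Letting $t_0\to\infty$ and then $\lambda\downarrow1$, we obtain
$$\Pr\{E,\ \ell(t)=i\}\to p_i^*\Pr(E).\tag{14}$$
Together with Lemma 4(c), this proves (2).

Let $A_i=\{\limsup T_i(t)/t=1\}$. By (14), Lemma 4(a), and the reverse Fatou lemma, $\Pr(A_i\mid\mathcal F_s)\ge p_i^*>0$ for every $s$. Lévy's zero-one law gives $\Pr(A_i)=1$. This holds for at least two strategies, so every lower limit is zero. This proves (iii).

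In both cases, part (i) follows from Lemma 4(a) and (b). $\square$

We remark that Theorem 1 also determines the regret of the combination. Let $r_i(n)$ be the regret of strategy $i$ run alone, and let $r(t)$ be the regret of $\epsilon_t$-comb($\Phi$).

**Corollary 6.** *Suppose that $m\ge2$, that the optimal arm is unique and has positive variance, and that $r_i(n)/\ln n$ converges in $L^1$ to a constant $c_i$ for each $i$. Let the schedule be as in Theorem 1, with $\ln g(t)/\ln t\to\beta$. Then*
$$\lim_{t\to\infty}\frac{\mathbb E\,r(t)}{\ln t}=\beta\sum_ic_i+(1-\beta)\sum_ip_ic_i .$$

*Proof.* Condition (1) holds, all the strategies are tied, and $r(t)=\sum_ir_i(T_i(t))$. By Lemma 4, with probability tending to one, the leader's count lies in $[t/2,t]$ and all the other counts lie in $[g(t)/2,\ g(t)\ln g(t)]$. Each $r_i$ is nondecreasing, so
$$\frac{r(t)}{\ln t}-c_{\ell(t)}-\beta\sum_{j\ne\ell(t)}c_j\to0\quad\text{in probability}.$$
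The bound $r(t)\le\sum_ir_i(t)$ gives uniform integrability, and $\Pr\{\ell(t)=i\}\to p_i$. $\square$

## 4. Examples

We consider two cases, both evaluated from the results above rather than by simulation.

The first case is the ordinary $\epsilon_t$-greedy strategy with two arms. Arm 1 pays $1/4$ or $3/4$, and arm 2 pays $0$ or $1$, with equal probabilities. Thus $\sigma_2=2\sigma_1$.

- For $\epsilon_t=1/\ln^2(t+2)$, each arm dominates infinitely often and $p_1=4/5$.
- For $\epsilon_t=1/\ln^3(t+2)$, the share of one random arm tends to one.
- Let $\epsilon_t=1$ up to time $s$ and $\epsilon_t=1/t$ afterwards. By Lemma 3, the probability of a leader change after $s$ vanishes as $s\to\infty$. By (7), $p_1\to\Pr\{|\xi_1|<2|\xi_2|\}=(2/\pi)\arctan2\approx0.705$. So (2) can fail when the series converges.

The second case follows the last experiment in [1], where learning strategies are combined with $\epsilon_t$ of order $1/t$. Here $\beta=0$ and the algorithm locks in. Under the hypotheses of Corollary 6, its regret constant is $\sum_ip_ic_i$ with every $p_i>0$. Unless the $c_i$ are all equal, the combination is strictly better than its worst member and strictly worse than its best. This gives a precise form of the robustness reported in [1]. We have not verified the hypotheses for UCB1-tuned, which is one of the two strategies used there.

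The hypotheses do hold for Bernoulli arms with means in $(0,1)$ and a unique best arm, if each strategy attains the Lai–Robbins constant $c^*$ on every instance. Indeed, the lower bound of [16] holds in probability, which together with convergence of the means gives convergence in $L^1$. A combination of $m$ such strategies has constant $(1+(m-1)\beta)c^*$. It remains efficient exactly when $\beta=0$, although its members share no data.

## 5. Concluding Remarks

The conditions $\epsilon_t\to0$ and $\sum\epsilon_t=\infty$ bring $\epsilon_t$-switching to the set of best strategies. We have shown that $\sum\sqrt{\epsilon_t}/t$ decides whether it settles on one of them. When it does not settle, it weights them by inverse variance, and differences in regret of order $n^{\alpha_0}$ with $\alpha_0<1/2$ have no effect on the limit.

These are asymptotic statements. For slowly varying schedules, Lemma 5 corresponds to a rate of $(2/\pi)(\sigma_i/\sigma_j)\sqrt{\epsilon_t/m}$ per unit of $\ln t$ for changes from $i$ to $j$. Short simulations should therefore look locked in on both sides of the threshold.

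We have no closed form for $p_i$ in the convergent case, where it depends on the early part of the schedule. It would also be interesting to treat strategies with regret of exact order $\sqrt n$. Their regret is comparable to the reward fluctuations, so we expect it to enter the limiting weights.
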